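# Moment bounds for order statistics from independent nonnegative random variables with unequal means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent nonnegative random variables with means $0<\mu_1\le\dots\le\mu_n$, and put $m=n+1-k$. For $0<\alpha\le m$ we find the largest possible value of $E(X_{k:n})^\alpha$ in two cases. In the first, $\alpha\ge k-1$ and the means are arbitrary. In the second, $\alpha\ge1$ and $\mu_1+\dots+\mu_{k-1}\ge(\log(m/\alpha)+C)\mu_n$, where $C$ is an absolute constant. The same formula holds in both cases. It fails for some means whenever $\alpha<\min\{k-1,m\}$, and $C$ cannot be negative. For all means and all $\alpha\in(0,m]$, the formula is correct within a factor of two.

## 1. Introduction

A system that needs $m=n+1-k$ of its $n$ components fails at the $k$th order statistic $X_{k:n}$ of their lifetimes. Sharp mean–variance bounds for $EX_{k:n}$ in an independent, identically distributed (iid) sample go back to Moriguti (1953). For nonnegative iid random variables (rv's) with mean $\mu$, Papadatos (1997) found the optimal bound in terms of $\mu$ alone. Papadatos (2021, Theorem 2) extended it to the sharp inequality

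$$E(X_{k:n})^\alpha\le\mu^\alpha\max_{0<p\le1}p^{-\alpha}\Pr(\mathrm{Bin}(n,p)\ge m),\qquad 2\le k\le n-1,\quad 1\le\alpha<m.\tag{1.1}$$

For unequal means, that paper gives the optimal bound when $\alpha=m$ (Theorem 1) and when $k=1$ (Theorem 6). It also shows that no finite bound exists for $\alpha>m$.

Other work on heterogeneous samples uses more information than the means. Gordon et al. (2012) and Litvak and Tikhomirov (2019) estimate moments and medians, respectively, under regularity conditions. Lin, Sun and Wang (2026) treat known marginals with unknown dependence. For tail probabilities of sums with given means, the conjecture of Samuels (1966) was proved by Ling (2026) and refined by Han and Nie (2026).

Our aim is to obtain the analogue of (1.1) for unequal means. Let $V_\alpha$ be the supremum of $E(X_{k:n})^\alpha$ over independent nonnegative rv's with means $0<\mu_1\le\dots\le\mu_n$. Let $\Gamma(x)$ be the probability of at least $m$ successes in independent trials with success probabilities $\min\{1,\mu_i/x\}$, and set

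$$W_\alpha=\sup_{x>0}x^\alpha\Gamma(x).$$

For equal means this is the right side of (1.1).

Section 2 proves the sharp inequality $E[1/\Gamma(X_{k:n})]\le2$, which gives $W_\alpha\le V_\alpha\le2W_\alpha$ for all means. Section 3 shows that, for $0<\alpha\le m$, the identity $V_\alpha=W_\alpha$ holds for every vector of means if and only if $\alpha\ge\min\{k-1,m\}$. Section 4 proves the identity for $1\le\alpha\le m$ under the condition on the means stated in the abstract.

The reduction to two-valued rv's and the study of a maximizing distribution are classical; see Hoeffding (1955) and Samuels (1966). Han and Nie (2026) also follow a functional through successive truncations, as we do with different functionals in Sections 2 and 3.

## 2. Moment bounds for arbitrary means

Inequalities and minima ($\wedge$) of vectors are coordinatewise. For a vector $p$ of probabilities, let $N=\sum\xi_i$, where the $\xi_i$ are independent Bernoulli($p_i$) rv's. Write $P_s(p)=\Pr(N=s)$. Superscripts, as in $N^i$, $P_s^i$ and $P_s^{ij}$, indicate omitted trials. Put

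$$h(p)=\Pr(N\ge m),\qquad I_i(p)=\frac{\partial h}{\partial p_i}=P^i_{m-1}(p).$$

Since $p_iI_i=\Pr(\xi_i=1,N=m)$, for any set $S$ of indices on which $p_i=1$ we have

$$\sum_{i\notin S}p_iI_i(p)=(m-|S|)_+P_m(p).\tag{2.1}$$

We use three standard facts.

**(N)** The support of $N$ is an interval of integers, on which $(s+1)P_{s+1}/P_s$ is nonincreasing (Newton's inequalities).

**(L)** If $p\le q$ and $s<t$, then $P_t(p)P_s(q)\le P_t(q)P_s(p)$; see Shaked and Shanthikumar (2007, Section 1.C). In particular, $P_m/h$ is nonincreasing on $\{h>0\}$.

**(D)** A distribution with finite mean is a mixture of distributions with the same mean and at most two atoms; see, e.g., Ling (2026, Proposition 2.3).

Write $T=X_{k:n}$ and $R(x)=(\Pr(X_i>x))_i$, so that $\Pr(T>x)=h(R(x))$. For a nonnegative vector $\nu$ let $\Gamma_\nu(x)=h(1\wedge\nu/x)$. Thus $\Gamma=\Gamma_\mu$, and we set $\Gamma(0)=1$. We have $\Gamma=1$ on $[0,\mu_k]$ and $0<\Gamma<1$ elsewhere.

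For $x\ge\mu_k$, the independent rv's with

$$\Pr(X_i=\max\{x,\mu_i\})=\min\{1,\mu_i/x\}=1-\Pr(X_i=0)\tag{2.2}$$

give $\Pr(T=x)=\Gamma(x)=1-\Pr(T=0)$. Hence $W_\alpha\le V_\alpha$.

Let $e_m$ be the $m$th elementary symmetric function of the means. Theorem 1 of Papadatos (2021) states that $V_m=e_m$. Since $x^m\Gamma(x)\to e_m$ as $x\to\infty$,

$$V_m=W_m=e_m.\tag{2.3}$$

For $0<\alpha<m$, the supremum defining $W_\alpha$ is attained at some $x\ge\mu_k$.

**Lemma 1.** *(i) If $\Gamma_\nu(x)>0$ and $x$ is not a coordinate of $\nu$, then*

$$\eta_\nu(x):=-\frac{x\Gamma_\nu'(x)}{\Gamma_\nu(x)}=\big(m-\#\{i:\nu_i>x\}\big)_+\,\frac{P_m}{h}(1\wedge\nu/x).$$

*This quantity is nondecreasing in $x$ and nonincreasing in $\nu$.*

*(ii) The partial derivatives $\Lambda_j=I_j/(1-h)$ of $\Lambda=-\log(1-h)$ are nondecreasing in every coordinate on $\{h<1\}$.*

*(iii) If $\varphi=1/\Gamma-1$, then $\varphi(x)/x$ is nondecreasing.*

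**Proof.** Part (i) follows from (2.1) and (L).

For (ii), suppose that $p\le q$, $h(q)<1$ and $I_j(p)>0$. Then $I_j(q)>0$, because supports are intervals. Moreover,

$$\frac{1-h}{I_j}=1-p_j+\sum_{s\le m-2}\frac{P_s^j}{P^j_{m-1}},$$

which is nonincreasing by (L).

For (iii), let $\pi=1\wedge\mu/x$. The variance inequality of Efron and Stein (1981), applied to the indicator of $\{N\ge m\}$, reads $\Gamma(1-\Gamma)\le\sum\pi_i(1-\pi_i)I_i(\pi)$. The right side is at most $-x\Gamma'(x)$. Thus the continuous function $\varphi$ satisfies $x\varphi'\ge\varphi$ outside a finite set. $\square$

**Theorem 1.** *For independent nonnegative rv's with means $\mu_1,\dots,\mu_n$, and any $k\in\{1,\dots,n\}$,*

$$E\,\frac1{\Gamma(X_{k:n})}\le2.$$

*The constant $2$ is best possible for every $n$, $k$ and $\mu_1,\dots,\mu_n$.*

**Proof.** Under (2.2) the expectation equals $2-\Gamma(x)$, which tends to $2$ as $x\to\infty$.

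We must show that $E\varphi(T)\le1$. By (D), assume that $X_i\in\{a_i,b_i\}$ with $a_i<\mu_i\le b_i$. For a constant rv take $a_i=0$ and $b_i=\mu_i$.

For $x>\mu_k$, let $X_i^x$ have mean $\mu_i\wedge x$ and values in $\{a_i\wedge x,\,b_i\wedge x\}$. Let $R^x$ be the corresponding vector of survival functions, and put $p_i(x)=\Pr(X_i^x=x)$. By Markov's inequality,

$$p(x)\le1\wedge\mu/x,\qquad p(x)\le R^x(u)\le1\wedge\mu/u\quad(0<u<x).$$

Define

$$\Psi(x)=\int_{\mu_k}^x\Lambda(R^x(u))\,d\varphi(u)-\varphi(x)\Lambda(p(x))+\frac{h(p(x))}{\Gamma(x)}.$$

The integrand is a step function bounded by $\log(1+1/\varphi(u))$, and this bound is $d\varphi$-integrable on bounded intervals. So the integral is continuous in $x$, and $\limsup_{x\downarrow\mu_k}\Psi(x)\le1$. For $x>\max b_i$ we have $p(x)=0$, and $\Lambda\ge h$ gives $\Psi(x)\ge E\varphi(T)$. It therefore suffices to prove that $\Psi$ is nonincreasing.

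The only jumps of $p(x)$ are downward and occur at the $b_i$. The function $v\mapsto\varphi(x)\log(1-v)+v/\Gamma(x)$ is nondecreasing on $[0,\Gamma(x)]$. Hence the jumps of $\Psi$ are downward too.

Now let $x$ differ from all $a_i,\mu_i,b_i$, and put $p=p(x)$ and $J=\{j:\mu_j<x<b_j\}$. For $j\in J$ we have $p_j=(\mu_j-a_j)/(x-a_j)$. Outside $J$, either $\mu_i>x$ and $p_i=1$, or $p_i=0$. Differentiation gives

$$-\Psi'(x)=\sum_{j\in J}\frac{p_j}{x-a_j}\left[\int_{\max\{a_j,\mu_k\}}^x\!\Lambda_j(R^x(u))\,d\varphi(u)-\varphi(x)\Lambda_j(p)+\frac{I_j(p)}{\Gamma(x)}\right]-\frac{h(p)\eta_\mu(x)}{x\Gamma(x)}.$$

By Lemma 1(ii), (iii) and $h(p)\le\Gamma(x)$, the bracket is at least

$$I_j(p)\left(\frac1{\Gamma(x)}-\frac{\varphi(a_j)}{1-h(p)}\right)\ge\frac{I_j(p)}{\Gamma(x)}\left(1-\frac{a_j}{x}\right).$$

Using (2.1) and then (L), we obtain

$$-x\Gamma(x)\Psi'(x)\ge\big(m-\#\{i:\mu_i>x\}\big)P_m(p)-h(p)\eta_\mu(x)\ge0.\qquad\square$$

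**Corollary 1.** *For every Borel function $f\ge0$, $Ef(X_{k:n})\le2\sup_{x\ge0}f(x)\Gamma(x)$. In particular, $W_\alpha\le V_\alpha\le2W_\alpha$ for $0<\alpha\le m$.*

## 3. Optimal bounds for moments of order at least $k-1$

We begin with an inequality for the function $h$.

**Lemma 2.** *Let $\alpha\ge k-1$ and $q\le p$. There are $c\in[0,1]$ and a vector $v$ with $0\le v\le q\wedge cp$ such that*

$$\alpha c\,h(p)-\sum_i(cp_i-v_i)I_i(p)\ge\alpha h(q).$$

**Proof.** Let $p^A$ be obtained from $p$ by setting the coordinates in $A$ to zero. If $|A|\ge k$, then $h(p^A)=0$. For $i\in A$ we have $p_iI_i(p)=h(p)-h(p^{\{i\}})\le h(p)-h(p^A)$. Hence, if $|A|\le k-1\le\alpha$,

$$\alpha h(p)-\sum_i(p_i-p_i^A)I_i(p)\ge\alpha h(p^A).\tag{3.1}$$

Choose $A$ at random, including the indices independently, so that $Ep^A=q$. Since $h$ is affine in each coordinate, $Eh(p^A)=h(q)$. Now integrate (3.1) over the event $G=\{|A|\le k-1\}$, and take $c=\Pr(G)$ and $v=E[p^A1_G]$. $\square$

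**Theorem 2.** *Let $X_1,\dots,X_n$ be independent nonnegative rv's with arbitrary positive finite means. If $0<\alpha\le m$ and $\alpha\ge k-1$, then*

$$E(X_{k:n})^\alpha\le W_\alpha.$$

*The bound is best possible. For $\alpha<m$ it is attained by (2.2), where $x$ maximizes $x^\alpha\Gamma(x)$.*

**Proof.** By (D) we may assume that $R$ is a step function. Put

$$\nu(x)=\int_0^xR(u)\,du,\qquad U(x)=\max_{0<t\le x}t^\alpha\Gamma_{\nu(x)}(t).$$

The function $U$ is nondecreasing and $0\le U\le W_\alpha$. By integration, it suffices to prove that

$$U'(x)\ge\alpha x^{\alpha-1}h(R(x))\tag{3.2}$$

wherever $U'(x)$ exists and $h(R(x))>0$.

Fix such an $x$, and let $t$ attain the maximum in $U(x)$. Put $p=1\wedge\nu(x)/t$ and $q=1\wedge xR(x)/t$. Since $xR(x)\le\nu(x)$, we have $q\le p$, and Lemma 1(i) shows that the function $\Gamma_{xR(x)}/\Gamma_{\nu(x)}$ is nonincreasing. Together with $t^\alpha\Gamma_{\nu(x)}(t)\ge x^\alpha\Gamma_{\nu(x)}(x)$, this yields

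$$t^\alpha h(q)\ge x^\alpha h(R(x)).\tag{3.3}$$

Take $c$ and $v$ from Lemma 2. For small $d\ge0$ set

$$x_d=x(1+d),\qquad t_d=t(1+cd),\qquad p^{(d)}=\frac{p+dv}{1+cd}.$$

Then $t_d\le x_d$, $p^{(d)}\le p$, and

$$t_dp^{(d)}=tp+dtv\le\nu(x)+d\cdot xR(x)=\nu(x_d).$$

Therefore $U(x_d)\ge t_d^\alpha h(p^{(d)})$, with equality at $d=0$. Differentiating at $d=0$ and applying Lemma 2, we get $xU'(x)\ge\alpha t^\alpha h(q)$. Now (3.3) gives (3.2). Sharpness follows from (2.2). $\square$

**Remark 1.** For $k=1$ we recover Theorem 6 of Papadatos (2021). For $k=2$, Theorem 2 extends the whole range of (1.1) to arbitrary means. For every $k$ and $0<\alpha<m$, the maximizing $x$ is a point where the monotone function $\eta_\mu$ crosses $\alpha$.

**Example 1.** For the median of three rv's, $x\Gamma(x)$ increases on $(0,\mu_3]$ and equals $e_2/x-2e_3/x^2$ for $x\ge\mu_3$. Hence the attainable bound is

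$$EX_{2:3}\le\begin{cases}e_2^2/(8e_3),&e_2\le4\mu_1\mu_2,\\ \mu_1+\mu_2-\mu_1\mu_2/\mu_3,&e_2\ge4\mu_1\mu_2.\end{cases}$$

**Example 2.** Let $0<\alpha<r=\min\{k-1,m\}$, and choose $\varepsilon\in(0,1)$ with $r(1-\varepsilon)^{k-1}\ge\alpha$. Take $k-1$ means equal to $\varepsilon$, $r$ means equal to $1$, and $m-r$ means equal to $2$. Then $\Gamma(1)=1$ and $\eta_\mu(1+)=r(1-\varepsilon)^{k-1}\ge\alpha$, so $W_\alpha=1$.

Let the first $k-1$ rv's take the values $0$ and $2$, and let the others be constant. Then $T\ge1$ and $\Pr(T=2)>0$. Hence $V_\alpha>W_\alpha$.

Theorem 2, Example 2 and (2.3) give the following characterization.

**Corollary 2.** *Let $0<\alpha\le m$. Then $V_\alpha=W_\alpha$ for all positive means if and only if $\alpha\ge\min\{k-1,m\}$.*

## 4. Optimal bounds for moments of order at least one

In Example 2 the $k-1$ lowest means have a small sum. We shall see that, for $\alpha\ge1$, this is so whenever $V_\alpha>W_\alpha$. The next two lemmas concern $r+k-1$ trials, and $h$ and $I_i$ are formed with a threshold $r\ge1$ in place of $m$.

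**Lemma 3.** *Suppose that $q'\le q''$ and $I_i(q')<I_i(q'')$. Then $r\ge2$, and every $p\le q'$ satisfies*

$$P_r(p)\le I_i(p),\qquad h(p)\le4\sqrt r\,P_r(p).\tag{4.1}$$

*If also $\max_jp_j\le u<1$, then*

$$P_{s+1}(p)\le\left(\frac{r-1}{r+1}+\frac{2u}{1-u}\right)P_s(p),\qquad s\ge r.\tag{4.2}$$

**Proof.** At some point $q$ between $q'$ and $q''$, some derivative $\partial I_i/\partial p_j=P^{ij}_{r-2}-P^{ij}_{r-1}$, $j\ne i$, is positive. Thus $r\ge2$, and (N) gives, at $q$,

$$P^{ij}_{s+1}\le\frac{r-1}{s+1}P_s^{ij},\qquad s\ge r-2.\tag{4.3}$$

By (L), the same holds at $p$. (If $P_s^{ij}(q)=0$, both sides vanish at $p$.)

Restoring trial $j$ gives $P_r^i\le P^i_{r-1}$, whence $P_r\le I_i$. Restoring both trials gives $P_{s+1}\le\frac{r-1}{s-1}P_s$ for $s\ge r$. Bound the first $t=\lceil\sqrt r\rceil$ terms of $h$ by $P_r$, and the rest by a geometric series. This gives

$$h\le\left(t+\frac{r-1+t}{t}\right)P_r\le4\sqrt r\,P_r.$$

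Finally, suppose that the masses of a distribution satisfy $d_{s+1}\le cd_s$. After a trial with odds $o$ is added, they satisfy the same inequality with $c+o$ in place of $c$. Applying this twice to (4.3) proves (4.2). $\square$

**Lemma 4.** *Suppose that $P_r(q)>0$, and put $b=P_{r-1}(q)/P_r(q)$ and $H=h(q)/P_r(q)$. Let $\tau$ be the sum of the $k-1$ smallest coordinates of $q$, and let $\zeta$ be the sum of $1-q_i$ over the other $r$ coordinates. If $b\le\varepsilon^3$, where $0<\varepsilon\le1/2$, then*

$$\zeta\le2\varepsilon(\tau+2),\qquad(1-3\sqrt\varepsilon)\,\tau\le\log(1+H)+3.$$

**Proof.** Arrange the $q_i$ in increasing order, and mark with a tilde the quantities formed from $\tilde q_i=\varepsilon^2q_i/(1-q_i+\varepsilon^2q_i)$. Since $\tilde P_s$ is proportional to $\varepsilon^{2s}P_s$, (N) gives $\tilde P_{r-t}\le\varepsilon^t$ for $t\ge1$. Hence

$$\tilde\zeta-\tilde\tau=r-\sum_i\tilde q_i\le\sum_{t\ge1}t\varepsilon^t\le4\varepsilon.$$

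Clearly $\zeta\le\tilde\zeta$ and $\tilde\tau\le\tau$. If $1-q_k\ge\varepsilon$, then $\tilde\tau\le\varepsilon\tau$. Otherwise $\zeta\le2\varepsilon\tilde\zeta$. In both cases the first assertion follows.

By (N), $\Pr(N<r)\le P_r$, so $1\le(1+H)P_r$. With $v=\sqrt\varepsilon$, the second assertion now follows from

$$P_r\le Ev^{N-r}\le e^{-(1-v)\tau+\zeta/v}\le e^{-(1-3v)\tau+3}.\qquad\square$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $X_1,\dots,X_n$ be independent nonnegative rv's with means $0<\mu_1\le\dots\le\mu_n$. If $1\le\alpha\le m$ and*

$$\mu_1+\dots+\mu_{k-1}\ge\left(\log\frac m\alpha+C\right)\mu_n,\tag{4.4}$$

*then $E(X_{k:n})^\alpha\le W_\alpha$. The bound is best possible. For $\alpha<m$ it is attained by (2.2), where $x$ maximizes $x^\alpha\Gamma(x)$.*

**Proof.** Sharpness follows from (2.2), and the case $\alpha=m$ is (2.3). The case $\alpha=1<m$ follows by letting $\alpha\downarrow1$ and using Fatou's lemma, since $\log W_\alpha$ is convex and finite, hence continuous, on $(0,m)$.

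Assume, then, that $1<\alpha<m$ and $V:=V_\alpha>W_\alpha$. Steps 1–4 derive properties of a maximizer, and Step 5 shows that they contradict (4.4) when $C$ is large.

*Step 1: a maximizer and its multipliers.* Relaxing the constraints to $EX_i\le\mu_i$ does not change $V$. The admissible distributions then form a weakly compact set. On this set $ET^\alpha$ is continuous, because $ET^m\le e_m$. So a maximizer exists, and by (D) a bounded one exists.

By compactness there is a least $M>0$ such that some maximizer has all its values in $[0,M]$. Rescale so that $M=1$. After mixing each distribution with a point mass at $1$ and applying (D), we may assume that $EX_i=\mu_i\wedge1$ and that each $X_i$ takes at most two values. We have $\Pr(T=1)>0$, since otherwise truncation at the largest value of $T$ would reduce $M$.

The rv's with $\mu_i\ge1$ are identically $1$. Put $r=m-\#\{i:\mu_i\ge1\}$. Then $r\ge1$ and some rv has an atom in $(0,1)$, since otherwise $V=\Gamma(1)\le W_\alpha$. From now on, $R$, $P_s$, $h$ and $I_i$ refer to the $r+k-1$ rv's with $\mu_i<1$, and the threshold is $r$. Still $\Pr(T>x)=h(R(x))$ for $x<1$.

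Let $\mathcal G$ consist of $0$ and all the atoms. Let $z$ and $y$ be its smallest and largest points in $(0,1)$, and put

$$q=R(0),\qquad p=R(y),\qquad g_i(x)=\int_0^xI_i(R(t))\,d(t^\alpha).$$

Here $p_i=\Pr(X_i=1)\le\mu_i<1$ and $h(p)>0$. Therefore $P_{r-1}(p)$, $P_r(p)$ and all $I_i(p)$ are positive.

Regard $ET^\alpha$ as a smooth function of the positive points of $\mathcal G$ and of the $n$ probability vectors on $\mathcal G$. Moving mass to $0$ strictly decreases every mean, so the Karush–Kuhn–Tucker conditions apply. They provide multipliers $\lambda_1,\dots,\lambda_n\ge0$ such that

$$\text{if }\mu_i<1,\text{ each atom of }X_i\text{ maximizes }g_i(x)-\lambda_ix\text{ over }\mathcal G,\tag{4.5}$$

$$\alpha x^{\alpha-1}\Pr(T=x)=\sum_{i=1}^n\lambda_i\Pr(X_i=x),\qquad x\in\mathcal G\setminus\{0\}.\tag{4.6}$$

Suppose that $X_i$ has an atom $x\in(0,1)$, and let $x^-$ be the preceding point of $\mathcal G$. Comparing $x$ with $1$ in (4.5) shows that $\lambda_i>0$. Comparing $x$ with its two neighbors, and using the strict convexity of $x^\alpha$, we get

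$$\alpha x^{\alpha-1}I_i(R(x^-))>\lambda_i\ge\alpha x^{\alpha-1}I_i(R(x)).\tag{4.7}$$

Thus Lemma 3 applies with $q'=R(x)$. Also, a second rv must have an atom at $x$, because $I_i$ does not depend on the $i$th coordinate.

Taking $x=z$ gives $P_r(q)\ge q_iI_i(q)>0$. Define $b,H,\tau,\zeta$ from $q$ as in Lemma 4. Taking $x=y$ gives

$$\kappa:=\frac{h(p)}{rP_r(p)}\le\frac4{\sqrt r}.\tag{4.8}$$

*Step 2: an upper bound for the multipliers.* For $p_j>0$ define $\beta_j$ and $w_j$ by

$$\lambda_j=I_j(p)\,(1-y^\alpha+\alpha\beta_jy^\alpha),\qquad w_j=\frac{p_jI_j(p)}{rP_r(p)}.$$

The $w_j$ sum to one. Put

$$\beta=\sum_jw_j\beta_j,\qquad\chi=1-y^\alpha+\alpha\beta y^\alpha,\qquad S=\sum_{i:\,\mu_i\ge1}\lambda_i.$$

At $x=1$, (4.6) reads $S=(\alpha-\chi/\kappa)h(p)$. Hence $\chi\le\alpha\kappa$ and $S\le(\alpha-\chi/\kappa)V$.

Multiply (4.6) by $x$ and sum. Since (4.5) implies $\lambda_i\mu_i\le Eg_i(X_i)$, we obtain from (2.1) and (L) that

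$$\alpha V\le S+\sum_{i:\,\mu_i<1}Eg_i(X_i)=S+\int_0^1rP_r(R(x))\,d(x^\alpha)\le S+\frac V\kappa.$$

It follows that $\chi\le1$. As $\chi$ is a proper convex combination of $1$ and $\alpha\beta$, we have $\alpha\beta\le\chi$. In summary,

$$\chi\le\alpha\kappa,\qquad\beta\le\kappa.\tag{4.9}$$

*Step 3: lower bounds for the multipliers.* Let $p_j>0$, let $a\le y$ be the lower atom of $X_j$, and put $D=(1-y^\alpha)/(1-y)\ge\alpha y^{\alpha-1}$. We claim that, for $\gamma\in[0,1]$,

$$\int_a^yP_{r-1}(R(x))\,d(x^\alpha)\ge\gamma(y-a)DP_{r-1}(p)\quad\Longrightarrow\quad\beta_j\ge\gamma.\tag{4.10}$$

Indeed, $R_j=p_j$ on $[a,1)$, and $P_{r-1}=(1-p_j)I_j+p_jP^j_{r-2}$. So (L) gives $I_j(R(x))/I_j(p)\ge P_{r-1}(R(x))/P_{r-1}(p)$ on that interval. Since $\lambda_j(1-a)=g_j(1)-g_j(a)$, the hypothesis of (4.10) yields

$$\frac{\lambda_j}{I_j(p)}\ge D\,\frac{1-y+\gamma(y-a)}{1-a}\ge D(1-y+\gamma y)\ge1-y^\alpha+\alpha\gamma y^\alpha,$$

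as claimed. In particular $\beta_j\ge0$ always, and $\beta_j\ge1$ if $a=y$. By (4.9),

$$1-y\le1-y^\alpha\le\alpha\kappa.\tag{4.11}$$

If $X_i$ has an atom at $y$, then (4.5) gives

$$\int_{a'}^yI_i(R(x))\,d(x^\alpha)\ge\lambda_i(y-a')\ge(y-a')DI_i(p),\qquad a'\in\mathcal G,\ a'\le y.\tag{4.12}$$

We combine (4.10) and (4.12) in two ways.

First suppose that $y>\mu_n$. Then $y$ is the upper atom of $X_i$, so $p_i=0$ and $I_i(p)=P_{r-1}(p)$. Let $a_i$ be its lower atom. On $[a_i,y)$ we have $P_{r-1}(R)\ge\frac{y-\mu_i}{y-a_i}I_i(R)$. For $a'=\max\{a,a_i\}$ we have $(y-a')/(y-a_i)\ge(y-a)/y$. So (4.10) applies to every $j$ with $\gamma=1-\mu_i/y$, and (4.9) gives

$$y(1-\kappa)\le\mu_n.\tag{4.13}$$

This inequality is trivial if $y\le\mu_n$.

Next we show that some $X_i$ with an atom at $y$ satisfies $I_i(p)\ge P_{r-1}(p)/4$. This is clear if one of these rv's has $p_i=0$, and it follows from (4.1) if $P_r(p)\ge P_{r-1}(p)/3$. In the remaining case (N) gives $r\kappa\le3/2$, and at least two rv's have the atoms $y$ and $1$. Both have $\beta_i\ge1$, so by (4.9) one of them has

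$$\Pr(\xi_i=1\mid N=r)=rw_i\le3/4.$$

By (N) applied to $N^i$, the probability $\Pr(\xi_i=1\mid N=r-1)$ is no larger. Therefore $(1-p_i)I_i(p)\ge P_{r-1}(p)/4$, as required.

Fix this $i$. We always have $I_i\le P_{r-1}+P_r$, and (L) gives $P_{r-1}(R(x))\ge bP_r(R(x))$. Hence $P_{r-1}(R(x))\ge\frac b{1+b}I_i(R(x))$, and (4.10) applies to every $j$ with $\gamma=b/(4+4b)$. By (4.8) and (4.9),

$$\frac b{1+b}\le\frac{16}{\sqrt r}.\tag{4.14}$$

*Step 4: the lowest positive atom.* If $X_i$ has an atom at $z$, then $\lambda_i\le g_i(z)/z=z^{\alpha-1}I_i(q)$. Thus (4.6) gives

$$\alpha\big(h(q)-h(R(z))\big)\le\sum_iq_iI_i(q)=rP_r(q).$$

For such an $i$, (4.1) and (4.7) also give

$$\alpha h(R(z))\le4\sqrt r\,\alpha I_i(R(z))\le4\sqrt r\,I_i(q)\le4\sqrt r\,(1+b)P_r(q).$$

If $b\le2$, these two inequalities imply $H\le13r/\alpha$. If $b>2$, then $H\le2$ by (N). With $\rho=m/\alpha>1$, in both cases

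$$H\le13\min\{r,\rho\}.\tag{4.15}$$

Put $\sigma=\mu_1+\dots+\mu_{k-1}$. Since $q_i\ge\mu_i$, we have $\sigma\le\tau$. We claim that, for an absolute constant $C_1$,

$$\sigma\le\tau\le\log\rho+C_1,\qquad\zeta\le C_1.\tag{4.16}$$

For large $r$, (4.14) allows us to use Lemma 4 with $\varepsilon=(32/\sqrt r)^{1/3}$. By (4.15) we first get $\tau=O(\log r)$, so that $\sqrt\varepsilon\,\tau=O(1)$. A second use of Lemma 4 and (4.15) gives (4.16).

For bounded $r$, note that $\zeta\le r$ and

$$(r+1)P_{r+1}(q)=\sum_jq_jP_r^j(q)\ge\sum_jq_j\Pr(N=r,\ \xi_j=0)\ge\tau P_r(q).$$

Hence $\tau\le(r+1)H\le13r(r+1)$, and (4.16) holds again.

*Step 5: the contradiction.* Put $u=\mu_n$ and $\theta=\sigma/u$. If no constant $C$ works, there is a sequence of instances as above with $\theta-\log\rho\to\infty$. All limits and $O$-terms below refer to this sequence, from which we discard finitely many terms when necessary. By (4.16), $u<1$, so $r=m$.

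We first show that $\rho$ is bounded. At the point $p$,

$$mh\le E[N1_{\{N\ge m\}}]=\sum_jp_j\Pr(N^j\ge m-1)\le mP_m+h\sum_jp_j.$$

Since $\sum p_j\le\sigma+mu$, this gives $1/\kappa\ge m\delta-\sigma$, where $\delta=1-u$.

Suppose that $\rho\to\infty$ along a subsequence. Then $m\to\infty$, and (4.16) with $\theta\ge\log\rho+C_1+2$ gives $\delta\ge1/\log\rho\ge1/\log m$. Hence $1/\kappa\ge m\delta/2$. By (4.8) and (4.13), $1-y\ge\delta-\kappa\ge\delta/2$. Now (4.11) yields $\alpha\ge m\delta^2/4$, so $\rho\le4\log^2\rho$, which is impossible.

Thus $\rho$, $H$ and $\sigma$ are bounded, $\theta\to\infty$, and $u\to0$. If $m\ge25$, then $\kappa\le4/5$ by (4.8). If $2\le m<25$, then (4.2) gives $\kappa\le(m+1)/(2m)+o(1)\le4/5$. From (4.13) and (4.11) we conclude that

$$z\le y\le5u,\qquad\alpha\ge6/5.$$

We now bound $V$ from above. Let $X_i$ have an atom at $z$. Since $g_i(z)\le z^\alpha$ and $\lambda_i\le z^{\alpha-1}$, (4.5) gives $g_i(y)\le z^{\alpha-1}y$ and $g_i(1)\le z^{\alpha-1}$. For $z\le x<1$, (L) and (4.1) give

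$$h(R(x))\le HP_m(R(x))\le HI_i(R(x)).$$

At the point $p$, (N) gives $mP_m^i\le I_i\sum_jp_j/(1-p_j)\le2(\sigma+mu)I_i$. Hence $P_m(p)\le(3u+\sigma)I_i(p)$. Splitting $V=\int_0^1h(R(x))\,d(x^\alpha)$ at $z$ and $y$, we obtain

$$V\le z^\alpha+Hg_i(y)+H(3u+\sigma)g_i(1)=O(z^\alpha\omega),\tag{4.17}$$

where $\omega=\sigma/z\ge\theta/5\to\infty$.

For a lower bound, put $t=z+\sigma/(2m)$. If $\mu_k\ge t$, then $\Gamma(t)=1$. Otherwise, $\mu_j\ge zq_j$ for all $j$ and $\zeta\le\omega/2$ imply

$$\sum_j(\mu_j\wedge t)\ge\sigma+z(m-\zeta)\ge mt.$$

When the expected number of successes in independent trials is an integer, it is also a median (Jogdeo and Samuels, 1968). By monotonicity of $h$, it follows that $\Gamma(t)\ge1/2$ in either case. Bernoulli's inequality now gives

$$V\ge t^\alpha\Gamma(t)\ge\frac{z^\alpha}2\left(1+\frac\omega{2m}\right)^\alpha\ge\frac{z^\alpha}2\left(\frac{5\omega}{12\rho}\right)^{6/5}.$$

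Since $\rho$ is bounded and $\omega\to\infty$, this contradicts (4.17). $\square$

**Corollary 3.** *If $\mu_n\le K\mu_1$ and $k\ge1+K(\log n+C)$, then $V_\alpha=W_\alpha$ for all $\alpha\in[1,m]$.*

**Remark 2.** The threshold in (4.4) is optimal up to the additive constant, for each $m\ge2$ and each $\alpha\in[1,m)$. Given $0<\theta<\log(m/\alpha)$, take $k$ large and $\varepsilon=\theta/(k-1)$ in Example 2. Then $r=m$, $\mu_n=1$ and $\mu_1+\dots+\mu_{k-1}=\theta$, while $V_\alpha>W_\alpha$.

**Remark 3.** We have not computed a numerical value of $C$, nor described all the cases of equality. Outside the ranges of Corollary 2 and Theorem 3, our results determine $V_\alpha$ only within the factor two of Corollary 1. In particular, for iid samples with $\alpha<k-1<\log(m/\alpha)+C$, the sharp bound (1.1) is not a consequence of our theorems.
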